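\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\circum}{circ}

\begin{document}
\title{\textbf{A short proof of Q-quadratic convergence of the
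centralized circumcentered-reflection method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bello-Cruz proved that the centralized
circumcentered-reflection method (cCRM) converges Q-quadratically
for two closed convex sets $X,Y$ that have a common affine hull,
intersecting relative interiors, and $\mathcal C^2$ relative
boundaries near the limit. We give a short, self-contained proof.
Earlier arguments need a uniform estimate of the distance from a
moving tangent hyperplane to the set. We replace it by an identity:
up to a convergent factor, the distance from the new iterate to
either set equals the Taylor remainder of a defining function between
two projected points. One application of Taylor's formula then gives
the best known asymptotic constant,
$\max(\kappa_X,\kappa_Y)/(2\omega)$, where $\kappa_X,\kappa_Y$ are
the boundary curvatures and $\omega$ is the error-bound modulus. The
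same identity gives superlinear convergence for $\mathcal C^1$
boundaries and order $1+\theta$ for $\mathcal C^{1,\theta}$
boundaries.

\medskip\noindent
\textbf{Keywords:} Convex feasibility $\cdot$ circumcenter $\cdot$
Q-quadratic convergence $\cdot$ Taylor remainder $\cdot$ error bound.

\medskip\noindent\textbf{MSC:} 49M27 $\cdot$ 65K05 $\cdot$ 90C25.
\end{abstract}

\section{Introduction}\label{sec:intro}

Circumcenters of reflected points were proposed in~\cite{BBS} as a way
to speed up the Douglas--Rachford iteration. Behling, Bello-Cruz,
Iusem, and Santos~\cite{BBIS} added a centralization step, and showed
that the resulting method, cCRM, converges for any two intersecting
closed convex sets. They obtained a superlinear rate when the
intersection has interior points and the boundaries are
$\mathcal C^1$. Bello-Cruz~\cite{BCa,BCb} proved that $\mathcal C^2$
boundaries give a quadratic rate with an explicit constant. The
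purpose of this paper is to simplify the proof of that theorem.

Let $X,Y\subset\re^n$ be closed and convex with
$S\coloneqq X\cap Y\neq\emptyset$. Write $P_C$ for the projection onto
a closed convex set $C$, and $R_C\coloneqq2P_C-\Id$. The cCRM
iteration is $z^{k+1}=T(z^k)$, where
\begin{equation}\label{eq:ccrm}
  x\coloneqq P_Xz,\quad y\coloneqq P_Yx,\quad
  c\coloneqq\tfrac12(y+P_Xy),\quad
  T(z)\coloneqq\circum\{c,R_Xc,R_Yc\}.
\end{equation}
The circumcenter of three points is the point of their affine hull
equidistant from all three; there is at most one. We write $c^k$ for
the centralized point $c$ computed from $z^k$, and
$d_k\coloneqq\dist(z^k,S)$. With $\bar z$ the limit of the iterates,
the hypotheses of interest are:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3.5em]
  \item\label{H1} $\ri X\cap\ri Y\neq\emptyset$;
  \item\label{H2} the relative boundaries of $X$ and $Y$ are
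    $\mathcal C^1$ near $\bar z$;
  \item\label{H3} the relative boundaries of $X$ and $Y$ are
    $\mathcal C^2$ near $\bar z$.
\end{enumerate}
The curvatures $\kappa_X,\kappa_Y$ and the modulus $\omega$ at
$\bar z$ are defined in Section~\ref{sec:prelim}.

\begin{theorem}[{Bello-Cruz~\cite[Theorem~3.3]{BCa}}]\label{thm:orig}
Suppose that $\aff X=\aff Y$. From every $z^0\in\re^n$ the iterates
converge to a point $\bar z\in S$. Under \ref{H1} and~\ref{H3} they do
so Q-quadratically, and
$\limsup_k d_{k+1}/d_k^2\leq2\max(\kappa_X,\kappa_Y)/\omega$.
\end{theorem}

The proof in~\cite{BCa} transports the iteration to the common affine
hull, invokes the superlinear theorem of~\cite{BBIS}, and combines an
error bound with the estimate
\begin{equation}\label{eq:old}
  \dist(w,C)\leq\bigl(\tfrac12\kappa_C+\eta\bigr)\norm{w-p}^2 .
\end{equation}
Here $\eta>0$ is arbitrary, $w$ lies on the hyperplane tangent to $C$
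at $p$, and the estimate must be uniform in $p$ and $w$ near $\bar z$.
The December 2026 revision~\cite[Theorem~3.1 and Remark~3.2]{BCb}
contains the simplest proof we know of. It replaces the superlinear
theorem by the bound $\norm{z^{k+1}-c^k}\leq d_k$, divides the
constant by four, and weakens \ref{H1} to $\omega>0$. Its main
analytic step is still~\eqref{eq:old}. That estimate is proved by
bounding a defining function at $w$, comparing the tangent spaces at
$p$ and $\bar z$, and moving from $w$ along a normal until $C$ is
reached, with three moduli of continuity controlling the
errors~\cite[Lemma~2.6]{BCb}.

We do without~\eqref{eq:old}. There is no need to construct a point of
$C$ near $z^{k+1}$, because the projection $P_Cz^{k+1}$ is one, and it
comes with an optimality condition. Comparing it with $P_Cc^k$
expresses $\dist(z^{k+1},C)$ exactly through a Taylor remainder
(Lemma~\ref{lem:identity}), and the two projections are within $d_k$
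of each other because $P_C$ is nonexpansive. This proves
Theorem~\ref{thm:orig} in the stronger form of~\cite{BCb}; see
Theorem~\ref{thm:main}.

Related ideas occur in work on projections onto supporting halfspaces.
Pang~\cite[Proposition~3.6 and Corollary~3.12]{Pang} proves quadratic
convergence of such a method, without a curvature formula for the
constant, by expanding a defining function between a boundary point
and the limit. Both he and Barros, Behling, and
Guigues~\cite[Lemma~2.11]{BBG} use the fact that normals at successive
projections align.

Section~\ref{sec:prelim} contains known facts. We reprove them, so
that the whole argument depends only on basic properties of
projections, the Karush--Kuhn--Tucker (KKT) conditions, and Taylor's
formula. The new proof is in Section~\ref{sec:main}, and
Section~\ref{sec:examples} gives two further uses of the identity.

\section{Preliminaries}\label{sec:prelim}

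For a nonempty closed convex set $C$, the map $P_C$ is nonexpansive,
and $P_Cu$ is the only point $p\in C$ such that, for all $s\in C$,
\begin{equation}\label{eq:proj}
  \scal{u-p}{s-p}\leq0,
  \quad\text{or equivalently}\quad
  \norm{p-s}^2+\norm{p-u}^2\leq\norm{u-s}^2 .
\end{equation}
In particular, every point of the segment $[u,P_Cu]$ projects to
$P_Cu$.

\begin{definition}[Smooth relative boundary]\label{def:smooth}
The relative boundary of $C$ is $\mathcal C^r$ near $\bar z\in C$ if
there are an open ball $U$ of $\aff C$ centered at $\bar z$ and a
\emph{defining function} $g\in\mathcal C^r(U)$ with
$C\cap U=\{g\leq0\}$ and $\nabla g(\bar z)\neq0$. Derivatives are
taken along $V\coloneqq\aff C-\bar z$. For $r=2$, the
\emph{curvature} at $\bar z$ is
\begin{equation}\label{eq:kappa}
  \kappa_C\coloneqq\max\left\{
  \frac{|\nabla^2g(\bar z)[v,v]|}{\norm{\nabla g(\bar z)}}:\
  v\in V,\ \norm v\leq1,\ \scal{\nabla g(\bar z)}{v}=0\right\}.
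\end{equation}
\end{definition}

We shrink $U$ so that $\nabla g\neq0$ on $U$, and put
$\nu\coloneqq\nabla g/\norm{\nabla g}$. If $u\in U\setminus C$, then
$P_Cu$ lies in $U$ and minimizes $\frac12\norm{\cdot-u}^2$ subject to
$g\leq0$. The KKT multiplier is positive because $P_Cu\neq u$, so
\begin{equation}\label{eq:normal}
  g(P_Cu)=0,\qquad u=P_Cu+\dist(u,C)\,\nu(P_Cu)
  \qquad(u\in U\setminus C).
\end{equation}

Let $m(z)\coloneqq\max\{\dist(z,X),\dist(z,Y)\}$. The
\emph{error-bound modulus} at $\bar z\in S$ is
\begin{equation}\label{eq:omega}
  \omega\coloneqq\liminf_{z\to\bar z,\ z\notin S}
  \frac{m(z)}{\dist(z,S)}\in[0,1],
\end{equation}
with $\omega\coloneqq1$ if $\bar z\in\inte S$. The next lemma and its
proof are classical; see~\cite{GPR,BB} and~\cite[Lemma~2.3]{BCb}.

\begin{lemma}[Error bound]\label{lem:eb}
If $\aff X=\aff Y=L$ and \ref{H1} holds, then $\omega>0$.
\end{lemma}

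\begin{proof}
The set $S$ contains a closed ball of $L$, say with center $e$ and
radius $\rho>0$. Let $u\in L\setminus S$ and $\mu\coloneqq m(u)$. For
$C\in\{X,Y\}$, the point $(\rho u+\mu e)/(\rho+\mu)$ is a convex
combination of $P_Cu$ and the point $e+\rho(u-P_Cu)/\mu$ of the ball.
It therefore lies in $S$, and $\dist(u,S)\leq m(u)\norm{u-e}/\rho$ for
all $u\in L$. For $z\in\re^n$ take $u=P_Lz$. Then $\norm{z-u}$ and
$m(u)$ are at most $m(z)$, so
$\dist(z,S)\leq(1+\norm{z-e}/\rho)\,m(z)$.
\end{proof}

\begin{definition}[Convergence rates]
A sequence $z^k\to\bar z$ converges \emph{superlinearly} if
$\norm{z^{k+1}-\bar z}=o(\norm{z^k-\bar z})$, and
\emph{Q-quadratically} if
$\norm{z^{k+1}-\bar z}=O(\norm{z^k-\bar z}^2)$. To cover finite
termination, an error ratio $0/0$ is read as $0$.
\end{definition}

The last two lemmas condense~\cite[Section~2]{BBIS}, where the
circumcenter is identified with a projection onto two halfspaces. The
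first bound in~\eqref{eq:bounds} is~\cite[Lemma~2.8(c)]{BCb}.

\begin{lemma}[One cCRM step]\label{lem:step}
For every $z\in\re^n$, the point $w=T(z)$ in~\eqref{eq:ccrm} exists,
and:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
  \item $\scal{c-P_Cc}{w-P_Cc}=0$ for $C\in\{X,Y\}$;
  \item $\norm{w-s}^2+\norm{w-c}^2\leq\norm{z-s}^2$ for all $s\in S$;
  \item if $c\in X\cup Y$, then $w\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a\coloneqq P_Xc-c$ and $b\coloneqq P_Yc-c$. As $c$ is the
midpoint of $[y,P_Xy]$, we have $y=c-a$ and
\begin{equation}\label{eq:mid}
  \norm{c-u}\leq\norm{y-u}\qquad(u\in X).
\end{equation}
Since $y\in Y$, \eqref{eq:proj} gives $\scal{b}{a+b}\leq0$, and hence
$\scal ab\leq0$. Define $w$ as the projection of $c$ onto
\[
  \Omega\coloneqq\{u:\scal{a}{u-c}\geq\norm a^2,\
                     \scal{b}{u-c}\geq\norm b^2\},
\]
which contains $S$ by~\eqref{eq:proj}. The KKT conditions give
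$w-c=\alpha a+\beta b$ with multipliers $\alpha,\beta\geq0$. If the
first constraint were slack at $w$, we would have $\alpha=0$ and
$\norm a^2<\beta\scal ab\leq0$. So it is active, and likewise the
second. This is~(i). It also says that $w$ is equidistant from $c$,
$c+2a$, and $c+2b$. As $w$ lies in their affine hull, $w=T(z)$.

Item (ii) follows from \eqref{eq:proj} for $\Omega$, because
$\norm{c-s}\leq\norm{y-s}\leq\norm{z-s}$.

For (iii), if $c\in X$, then $a=0$ and $c=y$. If $c\in Y$,
then~\eqref{eq:mid} with $u=x$ also forces $c=y$, since $y$ is the
unique point of $Y$ nearest to $x$. In both cases $c=y\in Y$ and
$a=0$, so $c\in S\subset\Omega$ and $w=c$.
\end{proof}

\begin{lemma}[Global convergence]\label{lem:global}
For every $z^0\in\re^n$, the sequences $(z^k)$ and $(c^k)$ converge to
a common point $\bar z\in S$, and
\begin{equation}\label{eq:bounds}
  \norm{z^{k+1}-c^k}\leq d_k,\qquad d_{k+1}\leq d_k,\qquad
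  d_k\leq\norm{z^k-\bar z}\leq2d_k .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}(ii), $\norm{z^k-s}$ is nonincreasing for each
$s\in S$, and $z^{k+1}-c^k\to0$. By Lemma~\ref{lem:step}(i) and
Pythagoras' theorem, $m(z^{k+1})\leq\norm{z^{k+1}-c^k}\to0$. Thus the
bounded sequence $(z^k)$ has a cluster point $\bar z\in S$, which is
its limit by monotonicity. Now take $s=P_Sz^k$.
Lemma~\ref{lem:step}(ii) gives the first two bounds, and monotonicity
gives $\norm{\bar z-s}\leq d_k$, which implies the last.
\end{proof}

\section{Superlinear and Q-quadratic convergence}\label{sec:main}

In this section $\aff X=\aff Y=L$. By~\eqref{eq:ccrm}, the points
$c^k$ and $z^{k+1}$ are affine combinations of points of $X\cup Y$, so
they lie in $L$. If $\omega>0$, then~\eqref{eq:omega} gives
\begin{equation}\label{eq:eb}
  d_{k+1}\leq\bigl(\omega^{-1}+o(1)\bigr)
  \max\{\dist(z^{k+1},X),\dist(z^{k+1},Y)\}.
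\end{equation}
The two distances on the right can be computed exactly.

\begin{lemma}[The distance is a Taylor remainder]\label{lem:identity}
Let $C\in\{X,Y\}$ have a $\mathcal C^1$ defining function $g$ near
$\bar z$, and put $p^k\coloneqq P_Cc^k$ and $q^k\coloneqq P_Cz^{k+1}$.
Then $\norm{q^k-p^k}\leq d_k$. For all large $k$ with
$z^{k+1}\notin C$, we have $g(p^k)=g(q^k)=0$ and
\begin{equation}\label{eq:identity}
  \gamma_k\dist(z^{k+1},C)
  =g(q^k)-g(p^k)-\scal{\nabla g(p^k)}{q^k-p^k},
\end{equation}
where
$\gamma_k\coloneqq\scal{\nabla g(p^k)}{\nu(q^k)}
\to\norm{\nabla g(\bar z)}>0$.
\end{lemma}

\begin{proof}
Nonexpansiveness and Lemma~\ref{lem:global} give
$\norm{q^k-p^k}\leq d_k$ and $p^k,q^k\to\bar z$, and hence the limit
of $\gamma_k$. If $z^{k+1}\notin C$, then $c^k\notin C$ by
Lemma~\ref{lem:step}(iii), so for large $k$ \eqref{eq:normal} applies
to both points. Thus $g(p^k)=g(q^k)=0$, and $c^k-p^k$ is a positive
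multiple of $\nabla g(p^k)$. Lemma~\ref{lem:step}(i) now reads
$\scal{\nabla g(p^k)}{z^{k+1}-p^k}=0$. Substituting
$z^{k+1}=q^k+\dist(z^{k+1},C)\,\nu(q^k)$ gives~\eqref{eq:identity}.
\end{proof}

The superlinear results of~\cite[Theorem~3.13]{BBIS}
and~\cite[Corollary~3.2]{BCa} follow at once. They are not needed for
the quadratic rate.

\begin{corollary}[Superlinear convergence]\label{cor:super}
If $\aff X=\aff Y$ and \ref{H1} and~\ref{H2} hold, then $z^k\to\bar z$
superlinearly.
\end{corollary}

\begin{proof}
Since $\nabla g$ is continuous, the right side of~\eqref{eq:identity}
is $o(d_k)$. Apply Lemma~\ref{lem:eb}, \eqref{eq:eb},
and~\eqref{eq:bounds}.
\end{proof}

\begin{theorem}[Q-quadratic convergence]\label{thm:main}
Let $X,Y\subset\re^n$ be closed convex sets that intersect and have
the same affine hull. From every $z^0\in\re^n$, cCRM converges to a
point $\bar z\in X\cap Y$. Assume~\ref{H3}, and assume \ref{H1} or,
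more generally, $\omega>0$. Then
\begin{equation}\label{eq:rate}
  \limsup_{k\to\infty}\frac{d_{k+1}}{d_k^2}
  \leq\frac{\max(\kappa_X,\kappa_Y)}{2\omega},
  \qquad
  \limsup_{k\to\infty}
  \frac{\norm{z^{k+1}-\bar z}}{\norm{z^k-\bar z}^2}
  \leq\frac{\max(\kappa_X,\kappa_Y)}{\omega}.
\end{equation}
\end{theorem}

\begin{proof}
Convergence is Lemma~\ref{lem:global}, and \ref{H1} implies $\omega>0$
by Lemma~\ref{lem:eb}. By~\eqref{eq:eb} and~\eqref{eq:bounds}, it
suffices to show that, for $C\in\{X,Y\}$,
\begin{equation}\label{eq:oneset}
  \ell\coloneqq\limsup_{k\to\infty}\frac{\dist(z^{k+1},C)}{d_k^2}
  \leq\frac{\kappa_C}{2}.
\end{equation}
We may assume $\ell\in(0,\infty]$ and pass to a subsequence of indices
along which the quotient is positive and tends to $\ell$. Along it,
$z^{k+1}\notin C$ and $d_k>0$. The vectors
$v^k\coloneqq(q^k-p^k)/d_k$ lie in the closed unit ball of $V$, so we
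may also assume $v^k\to v$. Lemma~\ref{lem:identity} and Taylor's
formula give, for some $\xi^k\in[p^k,q^k]$,
\[
  \gamma_k\,\frac{\dist(z^{k+1},C)}{d_k^2}
  =-\frac{\scal{\nabla g(p^k)}{v^k}}{d_k}
  =\frac12\nabla^2g(\xi^k)[v^k,v^k].
\]
The right side tends to $\frac12\nabla^2g(\bar z)[v,v]$. So the middle
term is bounded, and $d_k\to0$ forces $\scal{\nabla g(\bar z)}{v}=0$.
Therefore, by~\eqref{eq:kappa},
\[
  \ell=\frac{\nabla^2g(\bar z)[v,v]}{2\norm{\nabla g(\bar z)}}
  \leq\frac{\kappa_C}{2}.\qedhere
\]
\end{proof}

\begin{remark}
Both constants in~\eqref{eq:rate} are at most
$2\max(\kappa_X,\kappa_Y)/\omega$. Hence Theorem~\ref{thm:orig}
follows, whether the error is measured to $S$ or to $\bar z$. Limits
in $\ri X\cup\ri Y$ required no separate argument. At such a limit
$c^k\in X\cup Y$ for large $k$, so by Lemma~\ref{lem:step}(iii) the
method terminates, as observed in~\cite[Theorem~3.1(a)]{BCb}.
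\end{remark}

\section{Examples and applications}\label{sec:examples}

Any bound on the remainder in~\eqref{eq:identity} gives a rate, and
the identity treats one set at a time. We give one use of each
observation.

\begin{example}[H\"older continuous normals]
Assume $\aff X=\aff Y$, \ref{H1}, and~\ref{H2}, and let both defining
functions have $\theta$-H\"older gradients, $0<\theta\leq1$. The right
side of~\eqref{eq:identity} is then $O(d_k^{1+\theta})$, so
\eqref{eq:eb} and~\eqref{eq:bounds} give
$\norm{z^{k+1}-\bar z}=O(\norm{z^k-\bar z}^{1+\theta})$. In
particular, Lipschitz gradients suffice for Q-quadratic convergence.
For two $\ell_r$-balls with overlapping interiors and $1<r\leq2$, the
order is at least $r$.
\end{example}

\begin{example}[An affine constraint]
Let $Y\subset\aff X$ be an affine subspace, let the relative boundary
of $X$ be $\mathcal C^2$ near $\bar z$, and let $\omega>0$. Then
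$T(z)\in Y$ for every $z$~\cite[Lemma~4.1]{BCb}. To check this, put
$N\coloneqq(Y-Y)^\perp$ and use the notation in the proof of
Lemma~\ref{lem:step}. From $c=y+a$ we get $b=-P_Na$, so
$P_N(w-P_Yc)=(\beta-\alpha-1)b$. This vector is orthogonal to $b$ by
Lemma~\ref{lem:step}(i), so it vanishes, and $w\in Y$. The proof
of~\eqref{eq:oneset} for $C=X$ used the common affine hull only to
place $c^k$ and $z^{k+1}$ in $\aff X$, which still holds.
Thus~\eqref{eq:eb} gives
$\limsup_kd_{k+1}/d_k^2\leq\kappa_X/(2\omega)$, the rate
of~\cite[Theorem~4.1]{BCb}.
\end{example}

\section{Discussion}\label{sec:disc}

Our proof shares three ingredients with~\cite{BCb}: the circumcenter
lies on two supporting hyperplanes, the circumcenter step has length
at most $d_k$, and an error bound passes from the individual sets to
their intersection. The constants in~\eqref{eq:rate} are also those
of~\cite{BCb}. The simplification is in the step that links these
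ingredients. Once both ends of the circumcenter step are projected
onto $C$, the distance to be estimated is given by the
equality~\eqref{eq:identity}. No feasible point has to be constructed
and no error term has to be made uniform. The curvature enters through
a single limit, because rescaled chords of the boundary become
tangent.

Formula~\eqref{eq:normal} requires the projected point to lie in
$\aff C$. Outside $\aff C$ the distance has a further component that
the defining function does not see, so we make no claim about general
pairs with $\aff X\neq\aff Y$.

\end{document}
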